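# A primal-dual method with Õ(md^{2/3} + nd^{1/2}) oracle calls for convex problems with many sparse constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex problems in $\mathbb R^n$ with a known objective, a known bounded domain and $m$ black-box convex constraints, each depending on at most $d$ variables or linear forms. The best earlier bound we know for solving such problems to high accuracy is $\tilde O(md)$ calls to the individual constraints. We give a randomized method that makes $\tilde O(md^{2/3}+n\sqrt d)$ calls. With high probability it finds an $\varepsilon$-feasible point and Lagrange multipliers with duality gap at most $\varepsilon$. Here $\tilde O$ hides powers of the logarithms of $m$, $n$, the inverse relative accuracy and the inverse failure probability. The method needs neither smoothness, nor Slater's condition, nor a bound on the dual solution, and it tolerates oracle errors up to $\varepsilon/4$. If errors of this size may be chosen adaptively, $m\ge n$, and the relative accuracy is at most $1/d$, the bound is optimal up to logarithmic factors. Only oracle calls are counted; no bound on arithmetic work is claimed.

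**Keywords:** constrained convex optimization, sparsity, oracle complexity, inexact oracle, primal-dual method, randomization.

## 1. Introduction

The complexity theory of Nemirovski and Yudin [1] charges one oracle call for inspecting all the constraints of a convex problem at a point. In this accounting, the switching mirror descent of Bayandina, Gasnikov, Gasnikova and Matsievsky [2] is optimal in high dimension. In the deterministic case it also recovers multipliers, at a cost independent of their size. The applications in [2], however, have a huge number $m$ of sparse constraints. There the main question is how the cost depends on $m$ and on the sparsity, and whether randomization reduces it.

We study this question at high accuracy, charging for each constraint separately. Cutting-plane methods call each constraint $\tilde O(n)$ times. If each constraint involves only $d$ variables, the method of Dong, Jiang, Lee, Padmanabhan and Ye [3] needs $\tilde O(d)$ calls per constraint on average. This is the cost of minimizing a single convex function of $d$ variables, so it cannot be improved when the supports are disjoint.

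We show that it can be improved by a polynomial factor when there are many constraints. For $m\ge n$, an average of $\tilde O(d^{2/3})$ calls per constraint suffices, whatever the pattern of supports. For large $d$, a typical constraint is thus queried at fewer points than it has variables. We also show that the exponent $2/3$ is optimal among methods that tolerate adaptively chosen non-random oracle errors of the order of the target accuracy (compare [2, Remark 3]).

Section 2 describes the method and bounds its cost for the feasibility problem. Section 3 solves the primal and dual optimization problems. Section 4 proves the lower bound. Section 5 compares the results with earlier work, credits the ideas used, and gives applications to finite sums and submodular minimization.

## 2. A switching method for problems with sparse constraints

Consider the problem
$$f(x)\to\min_{x\in Q,\ \ g_l(A_lx)\le0,\ l=1,\dots,m}.\tag{1}$$
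The convex body $Q\subset\mathbb R^n$ (compact, with nonempty interior), the convex function $f:\mathbb R^n\to\mathbb R$ and the matrices $A_l\in\mathbb R^{d_l\times n}$ of rank $d_l$ are known. For a sparse constraint, $A_l$ selects $d_l$ coordinates. The convex functions $g_l:\mathbb R^{d_l}\to\mathbb R$ are fixed but unknown. We know a number $U$ such that $g_l(A_lx)\le U$ on $Q$ and $\max_Qf-\min_Qf\le U$.

A *call* $(l,u)$ to a *$\delta$-oracle* returns an affine function $h$ with
$$h\le g_l\ \text{ everywhere},\qquad h(u)\ge g_l(u)-\delta.\tag{2}$$
We call $h(u)$ the returned value. Subject to (2), the answer may depend on all earlier calls. The case $\delta=0$ is the usual first-order oracle.

In this section we ignore $f$. Fix $0<\varepsilon\le U$ and $0<\sigma<1$, and put
$$d=\max_ld_l,\qquad S=\sum_ld_l^{2/3},\qquad \alpha_l=\frac{n}{Sd_l^{1/3}},\qquad \Lambda=\ln\frac{3mnU}{\varepsilon\sigma},$$
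$$q=10\sqrt\Lambda,\qquad K=100q^2,\qquad\gamma=K\sqrt d,\qquad T=\lceil K^9(S+n\sqrt d)\rceil .$$
Note that $\sum_l\alpha_ld_l=n$. All norms are Euclidean, and $B$ is the unit ball of the appropriate space. For a standard Gaussian vector $\xi$, let $w(P)=E\max_{z\in P}\langle\xi,z\rangle$ be the Gaussian width. It satisfies $\operatorname{diam}P\le\sqrt{2\pi}\,w(P)$.

**Cuts and phases.** The method keeps a localization set $P$, initially $Q$. To *cut* with an answer $h$ of constraint $l$ means to store $h$ and to intersect $P$ with $\{z:h(A_lz)\le\varepsilon/4\}$. If no point of $Q$ satisfies all the stored inequalities $h(A_lz)\le0$, the method stops with this *certificate of infeasibility*. Otherwise, for any point $z_*\in Q$ satisfying them,
$$z_*+\eta(Q-z_*)\subseteq P,\qquad\eta=\varepsilon/(4U).\tag{3}$$
In particular, $P$ remains a convex body.

The work is divided into phases. Each has a level $\tau$ and its own affine coordinates in $\mathbb R^n$ and in every $\mathbb R^{d_l}$. The origin of $\mathbb R^n$ lies in $Q$ and is mapped to the origin of each $\mathbb R^{d_l}$. We keep the names $A_l,g_l$ in these coordinates. Let $P_0$ be the localization set at the start of the phase. We shall maintain
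$$g_l\le\tau\ \text{ on } B \text{ and on } \gamma^{-1}A_lB\quad\text{for all }l,\tag{4}$$
$$w(P_0)\le nK,\qquad\sum_l\alpha_l\|A_l(z-z')\|\le nK\quad\text{for all }z,z'\in P_0.\tag{5}$$

**The center.** Fix $z_0\in P_0$ and introduce the prox-function and its Bregman divergence
$$R(z)=K^{-2}\sum_l\alpha_l\,\phi(\|A_l(z-z_0)\|),\qquad\phi(r)=(1+r)\ln(1+r)-r,$$
$$V_x(z)=R(z)-R(x)-\langle\nabla R(x),z-x\rangle .$$
By (5), $\|A_l(z-z_0)\|\le Kmn$ on $P_0$, and $\phi'(Kmn)=\ln(1+Kmn)\le K$. Hence
$$0\le R(z)\le n,\qquad|\langle\nabla R(x),z-x\rangle|\le n\qquad(x,z\in P_0).\tag{6}$$

A *design* on a convex body $P\subseteq P_0$ is a joint law of random vectors $(X,\xi,\omega_1,\dots,\omega_m)$ such that $X\in P$, $\xi\sim N(0,I_n)$, $\omega_l\in B\subset\mathbb R^{d_l}$ and $E\omega_l=0$. Its moments are
$$x=EX,\qquad G=E[X\xi^T],\qquad L_l=E[A_lX\omega_l^T].$$
Designs form a convex, weakly compact set, on which the moments are linear and continuous. Let $\Phi(P)$ be the maximum over designs of the concave function
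$$\Psi=\ln\det G^s+K^{-1}\operatorname{tr}G+\sum_l\alpha_l\ln\det L_l^s-R(x).$$
Here $G^s=(G+G^T)/2$, and $\ln\det$ is $-\infty$ off the positive definite cone. The maximum is finite because $P$ has interior.

An orthogonal transformation of $\xi$ replaces $G$ by $(GG^T)^{1/2}$. When $G^s\succ0$, this decreases neither $\operatorname{tr}G$ nor $\det G^s$. The same applies to each $\omega_l$. We may therefore fix a maximizer with $G$ and all $L_l$ symmetric and positive definite. Its mean $x$ is the *center* of $P$. Put
$$M=G^{-1}+K^{-1}I,\qquad M_l=L_l^{-1}+K^{-1}I,\qquad D(a)=E|\langle a,X-x\rangle|.$$
Call $\zeta\in\mathbb R^{d_l}$ *regular* if $\langle a,L_l\zeta\rangle\le2qD(A_l^Ta)$ for all $a$. These objects require no oracle calls, and they are recomputed after every cut.

> **One phase.** Set all counters $k_l=1$. No constraint has an anchor yet. For $t=1,\dots,T$:
>
> 1. While some $l$ has no anchor, or has an anchor $u_l$ with $\|A_lx-u_l\|>k_l$, call $(l,A_lx)$. If the value exceeds $\varepsilon/4$, cut. Otherwise set $u_l=A_lx$ and add $1$ to $k_l$.
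> 2. Record the current $x,M,L_l,M_l$ as $x_t,M_t,L_{l,t},M_{l,t}$.
> 3. Choose constraint $l$ with probability $K^3k_l/T$, and none with the remaining probability. If $l$ is chosen, call $(l,A_lx)$.
>    - (a) If the value exceeds $\varepsilon/4$, find by successive calls the first $\nu\in\{1,2,4,\dots\}$ for which the value returned at $A_lx/\nu$ is at most $\tau$. Cut with the answer received at $A_lx/\max\{1,\nu/2\}$, and add $\nu$ to $k_l$.
>    - (b) Otherwise draw $\zeta\sim N(0,I_{d_l})$. If $\zeta$ is regular, call $(l,A_lx+L_l\zeta/(8q))$. If that value exceeds $\varepsilon/4$, cut and add $1$ to $k_l$.
>
> Finally, put
> $$y=\frac1{4T}\sum_tx_t,\qquad Y=\frac I2+\frac1{4T}\sum_tM_t^{-1},\qquad Y_l=\frac I2+\frac1{32qT}\sum_tM_{l,t}^{-1}.$$
> Pass to new coordinates by $z=y+Yz'$ and $u=A_ly+Y_lu'$, and replace $\tau$ by $0.9\tau$.

To start, maximize $\Psi$ over designs on $Q$ with the terms $K^{-1}\operatorname{tr}G$ and $R$ omitted. Take $y=x$, $Y=G$, $Y_l=L_l$ and $\tau=U$. Run phases while $\tau>\varepsilon$, and output the last origin $\bar x$.

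The exponent $2/3$ arises as follows. Seen from a typical constraint, the center stays in a ball of radius $\tilde O(d)$, and its squared increments sum to $\tilde O(d^2)$. The $j$-th change of anchor requires a move of length $j$, so there are only $\tilde O(d^{2/3})$ changes. Moves of length $k_l$ can be tolerated because about $k_l$ random checks suffice to keep the average violation small.

**Theorem 1.** *Let $\delta\le\varepsilon/4$. The method makes $O\big((S+n\sqrt d)\Lambda^{11}\big)$ calls to the $\delta$-oracle. It returns either a certificate of infeasibility, which is always correct, or a point $\bar x\in Q$. The probability that it returns a point with $\max_lg_l(A_l\bar x)>\varepsilon$ is at most $\sigma$.*

The proof uses four lemmas about a phase in which (4) and (5) hold. Write $p=e^{-q^2/2}=e^{-50\Lambda}$. A centered Gaussian variable $Z$ of variance at most one satisfies $\Pr(Z>q)\le p$ and $E[|Z|;|Z|>q]\le p$.

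**Lemma 1.** *For all $z,z'\in P$, $a\in\mathbb R^n$ and $l$,*
$$w(MP)\le4n,\qquad\sum_l\alpha_l\|L_l^{-1}A_l(z-z')\|\le8n,\tag{7}$$
$$\|M^{-1}a\|\le2qD(a),\qquad|\langle a,X-x\rangle|\le22nqD(a),\tag{8}$$
$$A_lM^{-1}B\subseteq8q\sqrt d\,L_lB.\tag{9}$$
*A standard Gaussian $\zeta$ is regular with probability at least $0.95$.*

**Proof.** The optimal design also maximizes the linearization of $\Psi$,
$$\mathcal L(x',G',L')=\operatorname{tr}(MG')+\sum_l\alpha_l\operatorname{tr}(L_l^{-1}L_l')-\langle\nabla R(x),x'\rangle .$$
We have $\operatorname{tr}G\le w(P_0)\le nK$ and $\sum\alpha_ld_l=n$. With (6), this shows that every design on $P$ satisfies
$$\operatorname{tr}(MG')+\sum_l\alpha_l\operatorname{tr}(L_l^{-1}L_l')\le4n.$$
For the first part of (7), let $X'$ maximize $\langle M\xi,\cdot\rangle$ over $P$, and take $\omega_l'=0$. For the second, let $X'$ equal $z$ or $z'$ with probability $1/2$ each, independently of $\xi$. Take $\omega'_l=\pm e_l$ accordingly, where $e_l$ is a unit vector along $L_l^{-1}A_l(z-z')$.

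By (7), $\operatorname{diam}(MP)\le11n$. Thus $|\langle a,X-x\rangle|\le11n\|M^{-1}a\|$, and also $\|M^{-1}a\|\le\|Ga\|$. For the unit vector $e$ along $Ga$,
$$\|Ga\|=E[\langle a,X-x\rangle\langle e,\xi\rangle]\le qD(a)+11np\|Ga\|.$$
So $\|Ga\|\le2qD(a)$, which gives (8).

Now let $a\in\mathbb R^{d_l}\setminus\{0\}$ and $e=L_la/\|L_la\|$. Let $s$ be the sign of $\langle a,A_l(X-x)\rangle$, and put $\chi=(s-Es)/2$. The vector
$$\omega_l'=\sqrt{1-1/d_l}\,(I-ee^T)\omega_l+\chi e/\sqrt{d_l}$$
is centered and lies in $B$. Its moment matrix $L_l'$ satisfies
$$\frac{\det L_l'}{\det L_l}=\Big(1-\frac1{d_l}\Big)^{(d_l-1)/2}\frac{D(A_l^Ta)}{2\sqrt{d_l}\,\|L_la\|}.$$
This ratio is at most one, since otherwise an orthogonal image of $\omega_l'$ would increase $\Psi$. The first factor is at least $1/2$, so $D(A_l^Ta)\le4\sqrt d\,\|L_la\|$. With (8) we get $\|M^{-1}A_l^Ta\|\le8q\sqrt d\,\|L_la\|$. This is (9) in terms of support functions.

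Finally, $\langle a,L_l\zeta\rangle=E[\langle a,A_l(X-x)\rangle\langle\omega_l,\zeta\rangle]$. By (8), this is at most $qD(A_l^Ta)(1+22n\,r(\zeta))$, where
$$r(\zeta)=E_{\omega_l}\big[|\langle\omega_l,\zeta\rangle|;\ |\langle\omega_l,\zeta\rangle|>q\big].$$
Since $E_\zeta r(\zeta)\le p$, Markov's inequality gives $22n\,r(\zeta)\le1$ with probability at least $0.95$. □

**Lemma 2.** *If $P'\subseteq P$ is a convex body with center $x'$, then*
$$\Phi(P)-\Phi(P')\ge V_x(x').\tag{10}$$
*If moreover $P'=P\cap\{c\le0\}$, where $c(z)=\langle a,z\rangle-b$, $a\ne0$ and $c(x)\ge-D(a)/4$, then*
$$\Phi(P)-\Phi(P')\ge K^{-2}\max\{1,\ c(x)/\|a\|\}.\tag{11}$$

**Proof.** Let $\mathcal L$ and $\mathcal L'$ be the values of the linearization above at the optimal designs for $P$ and $P'$. Concavity of $\ln\det$ gives
$$\Phi(P)-\Phi(P')\ge\mathcal L-\mathcal L'+V_x(x').$$
Since $\mathcal L\ge\mathcal L'$, we obtain (10).

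To bound $\mathcal L-\mathcal L'$, dualize the constraints $E\omega_l=0$. The maximum of the linearization is a concave function of the prescribed means $(E\omega_l)_l$, and zero is interior to its domain. Let $(b_l)_l$ be a supergradient at zero, and define
$$F(\theta)=\max_{z\in P}\Big\{\langle\theta-\nabla R(x),z\rangle+\sum_l\|\alpha_lL_l^{-1}A_lz-b_l\|\Big\}.$$
Define $F'\le F$ by maximizing the same expression over $P'$. After dualization, the maximization can be done separately for each $\xi$. Hence $\mathcal L=EF(M\xi)$, the point $X$ attains the maximum in $F(M\xi)$ almost surely, and $\mathcal L'\le EF'(M\xi)$.

For $\kappa>0$,
$$F(M\xi+\kappa a)\ge F(M\xi)+\kappa\langle a,X\rangle,\qquad F'(M\xi+\kappa a)\le F(M\xi)+\kappa b.$$
Therefore $(F-F')(M\xi+\kappa a)\ge\kappa\,c(X)_+$. Take $\kappa=1/(q\|M^{-1}a\|)$ and $v=\kappa M^{-1}a$, so that $\|v\|=1/q$. Shifting the Gaussian measure by $v$ gives
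$$\mathcal L-\mathcal L'\ge E\Big[(F-F')(M(\xi+v))\,e^{-\langle v,\xi\rangle-\|v\|^2/2}\Big]\ge\frac\kappa3E\big[c(X)_+;\ \langle v,\xi\rangle\le1\big].$$

Put $H=\max\{c(x),D(a)/4\}$. Jensen's inequality and the identity $E\langle a,X-x\rangle_+=D(a)/2$ give $E\,c(X)_+\ge H$. By (8), $c(X)_+\le(1+88nq)H$. The event $\langle v,\xi\rangle>1$ has probability at most $p$, so it contributes at most $H/2$.

Thus $\mathcal L-\mathcal L'\ge\kappa H/6$. Finally, $\kappa D(a)\ge1/(2q^2)$ by (8), and $\kappa\ge1/(qK\|a\|)$ because $M^{-1}\preceq KI$. These bounds imply (11). □

**Lemma 3.** *Throughout the phase, $K^3\sum_lk_l\le T$, so step 3 is well defined. In step 3(a), $\nu\le4k_l$. The phase makes $O(T\ln T)$ calls.*

**Proof.** Contract the optimal design of $P_0$ towards $z_*$ by the factor $\eta$. By (3), this gives a design on every later $P$, with $G$ and $L_l$ multiplied by $\eta$. Using (6) and $\operatorname{tr}G\le nK$,
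$$\Phi(P_0)-\Phi(P)\le2n\ln(1/\eta)+2n\le nK.\tag{12}$$
Every cut that does not stop the method satisfies the hypothesis of (11). In step 3(b) this follows from regularity of $\zeta$. All other cuts have $c(x)>0$; for step 3(a) this is verified next. So the number $J$ of such cuts is at most $nK^3$.

*Increments in step 3.* An anchor has $g_l(u_l)\le\varepsilon/2\le\tau$, and after step 1 we have $\|A_lx-u_l\|\le k_l$. By (4) and convexity, $g_l(A_lx/\nu)\le\tau$ for all $\nu\ge k_l+1$. The search therefore ends with $\nu\le4k_l$.

If $\nu=1$, the cut has $c(x)>0$ by the initial test. Otherwise put $\mu=\nu/2$. Let $h$ be the answer used for the cut, and let $a$ be the gradient of $h(A_l\,\cdot)$. Then $h(A_lx/\mu)>\tau$, while (4) gives $h(0)+\|a\|/\gamma\le\tau$. Hence
$$h(A_lx)=\mu h(A_lx/\mu)-(\mu-1)h(0)\ge\tau+(\mu-1)\|a\|/\gamma .$$
So every increment in step 3 is at most $4\gamma\max\{1,c(x)/\|a\|\}$. By (11) and (12), these increments total at most $4\gamma nK^3$.

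*Increments in step 1.* Let $x^0,\dots,x^J$ be the successive centers up to the present moment, and put $r_l=1+\max_j\|A_l(x^j-z_0)\|$. The Hessian of $\phi(\|u\|)$ is at least $I/(1+\|u\|)$, so
$$V_{x^i}(x^j)\ge K^{-2}\sum_l\alpha_l\frac{\|A_l(x^j-x^i)\|^2}{2r_l}.$$
The dyadic intervals with integer endpoints in $[0,J]$ have $b\le K/2$ different lengths. Define
$$\rho_l^2=2b\sum_{[i,j]\text{ dyadic}}\|A_l(x^j-x^i)\|^2 .$$
For each length, (10) telescopes. With (12), this gives
$$\sum_l\alpha_l\rho_l^2/r_l\le4b^2nK^3\le nK^5 .$$

Every interval splits into at most $2b$ dyadic ones. By Cauchy–Schwarz, the squared increments of $A_lx^j$ along any subsequence therefore sum to at most $\rho_l^2$. In particular $r_l\le r_l^0+\rho_l$, where $r_l^0=1+\|A_l(x^0-z_0)\|$. This implies $\rho_l\le r_l^0+2\rho_l^2/r_l$. By (5), $\sum\alpha_l\rho_l\le3nK^5$, that is,
$$\sum_ld_l^{-1/3}\rho_l\le3SK^5.$$

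The $j$-th replacement of an anchor moves it by more than $j$. If anchor $l$ is replaced $N_l$ times, then $N_l^3/3\le\rho_l^2$. Young's inequality gives $N_l\le d_l^{-1/3}\rho_l+d_l^{2/3}$. So step 1 sets anchors at most $4SK^5$ times.

Altogether, $\sum k_l\le5K^5(S+n\sqrt d)\le T/K^3$. Each call in step 1 cuts or sets an anchor, and each execution of step 3 makes $O(\ln T)$ calls. □

Call the pair $(l,t)$ *good* if $g_l\le\varepsilon/2$ on the ellipsoid $A_lx_t+L_{l,t}B/(8q)$, and *bad* otherwise. Put
$$\nu_{l,t}=\min\{\nu\ge1:\ g_l(A_lx_t/\nu)\le2\tau\}.$$

**Lemma 4.** *With probability at least $1-\sigma/(10\Lambda)$, for all $l$,*
$$\frac1T\sum_{t:\ (l,t)\text{ bad}}\nu_{l,t}\le\frac1{20K}.\tag{13}$$

**Proof.** Fix $l$. Let $Z_t$ be the increment of $k_l$ in step 3 at time $t$, divided by four times its previous value. By Lemma 3, $0\le Z_t\le1$. Since $Z_t\le\ln(1+4Z_t)$, we have $\sum_tZ_t\le\ln T$.

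Suppose that $(l,t)$ is bad and $l$ is chosen. In case (a), the increment is at least $\nu_{l,t}$, since $\tau+\delta\le2\tau$. In case (b), $\nu_{l,t}=1$, and the closed convex set
$$\{\zeta:\ g_l(A_lx_t+L_{l,t}\zeta/(8q))\le\varepsilon/2\}$$
misses a point of $B$. It therefore misses a halfspace of Gaussian measure greater than $0.15$. With probability at least $0.1$, the vector $\zeta$ is regular and lies in this halfspace. The returned value then exceeds $\varepsilon/4$, and the counter increases by $1$.

Write $\bar Z_t$ for the expectation of $Z_t$ given the history before step 3. We have shown that $\bar Z_t\ge K^3\nu_{l,t}/(40T)$ at bad times.

Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{j\le t}(\bar Z_j/2-Z_j)$ is a supermartingale. Put $\sigma'=\sigma/(10m\Lambda)$. With probability at least $1-\sigma'$,
$$\sum_t\bar Z_t\le2\ln(T/\sigma')\le2K.$$
The left side of (13) is then at most $80/K^2\le1/(20K)$. Take a union bound over $l$. □

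**Proof of Theorem 1.** *The start.* The proof of Lemma 1 uses (5) only to bound the two terms omitted at initialization. So (7) and (9) hold there with $M=G^{-1}$, and (7) gives (5). For $b\in B$,
$$A_lx+L_lb=E[(1+\langle\omega_l,b\rangle)A_lX]\in A_lQ .$$
Together with (9), this gives (4) with $\tau=U$.

*A phase preserves (5).* The final set $P$ lies in all the sets recorded during the phase. Put $\bar M=T^{-1}\sum_tM_t$. Since $Y\succeq I/2$, $\bar M\succeq I/K$, and matrix inversion is decreasing and convex on the positive definite cone,
$$Y^{-2}\preceq2Y^{-1}\preceq8\bar M\preceq8K\bar M^2 .$$
The expectation of a convex function of a centered Gaussian vector is monotone in the covariance. By this and (7),
$$w(Y^{-1}P)\le\sqrt{8K}\,w(\bar MP)\le4n\sqrt{8K}\le nK.$$
In the same way, $Y_l^{-2}\preceq64q\,T^{-1}\sum_tM_{l,t}$. For $z,z'\in P$ and $v_l=A_l(z-z')$, this gives
$$\|Y_l^{-1}v_l\|^2\le64q\,\|v_l\|\cdot\frac1T\sum_t\|M_{l,t}v_l\|.$$
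By (5) and (7), $\sum_l\alpha_l\|M_{l,t}v_l\|\le9n$ for each $t$. Cauchy–Schwarz now yields $\sum_l\alpha_l\|Y_l^{-1}v_l\|\le24n\sqrt{qK}\le nK$.

*Under (13), a phase preserves (4).* A point of $A_ly+Y_lB$ or of $A_l(y+\gamma^{-1}YB)$ has the form
$$u=\frac{b_0}2+\frac1{4T}\sum_t(A_lx_t+b_t).$$
In the first case $b_0=b$ and $b_t=M_{l,t}^{-1}b/(8q)$, with $b\in B$. In the second case $b_0=A_lb/\gamma$ and $b_t=A_lM_t^{-1}b/\gamma$. In both cases (4) and (9) give
$$g_l(b_0)\le\tau,\qquad g_l(b_t/K)\le\tau,\qquad b_t\in L_{l,t}B/(8q).$$
Represent $u$ as the following convex combination.

| Point | Weight | Bound on $g_l$ |
|---|---|---|
| $b_0$ | $1/2$ | $\tau$ |
| $A_lx_t+b_t$, for good $t$ | $1/(4T)$ | $\tau/2$ |
| $A_lx_t/\nu_{l,t}$, for bad $t$ | $\nu_{l,t}/(4T)$ | $2\tau$ |
| $b_t/K$, for bad $t$ | $K/(4T)$ | $\tau$ |
| $0$ | the remainder | $\tau$ |

By (13), at most $T/(20K)$ times are bad and the remainder is positive. Consequently
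$$g_l(u)\le\tau-\frac\tau8\Big(1-\frac1{20K}\Big)+\frac\tau{80K}\le0.9\,\tau .$$

Also $y\in Q$. There are at most $10\Lambda$ phases, so (4) and (5) persist with probability at least $1-\sigma$. The last origin then satisfies $g_l(A_l\bar x)\le\varepsilon$ for all $l$, and Lemma 3 bounds the number of calls.

On the complementary event, (4) may fail. To make the call bound unconditional, we let the method stop and return its current origin if a bound of Lemma 3 is about to be exceeded. Certificates are always correct, because every stored $h$ is a minorant. □

## 3. Primal-duality of the method

Assume that (1) is feasible, with optimal value $f_*$. The dual problem is
$$\varphi(\lambda)=\min_{x\in Q}\Big\{f(x)+\sum_l\lambda_lg_l(A_lx)\Big\}\to\max_{\lambda\ge0},$$
and always $\varphi(\lambda)\le f_*$.

**Theorem 2.** *Let (1) be feasible and $\delta\le\varepsilon/4$. With*
$$O\Big(\Big(\sum_ld_l^{2/3}+n\sqrt d\Big)\Lambda^{12}\Big)$$
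*calls to the $\delta$-oracle, one can find $\bar x\in Q$ and $\lambda\ge0$ such that, with probability at least $1-\sigma$,*
$$f(\bar x)-\varphi(\lambda)\le\varepsilon,\qquad\max_lg_l(A_l\bar x)\le\varepsilon.$$
*In particular, $f(\bar x)-f_*\le\varepsilon$.*

**Proof.** Put $v_-=\min_Qf$ and $v_+=\max_Qf$. Run the method on $Q$. Since (1) is feasible, it returns a point $\bar x$.

While $v_+-v_->\varepsilon$, run it on the convex body $\{x\in Q:f(x)\le v\}$, where $v=(v_-+v_+)/2$. If it returns a point, replace $\bar x$ by that point and set $v_+=v$. If it returns a certificate, set $v_-=v$. There are $O(\Lambda)$ runs, and we divide $\sigma$ equally among them. At the end $f(\bar x)\le v_-+\varepsilon$.

If no certificate was returned, $\lambda=0$ satisfies $\varphi(\lambda)=v_-$. Otherwise, let $h_j\le g_{l(j)}$ be the functions in the last certificate. By compactness and the minimax theorem, there are $\mu_0,\mu_j\ge0$ with
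$$\mu_0(f(x)-v_-)+\sum_j\mu_jh_j(A_{l(j)}x)>0\qquad\text{for all }x\in Q.$$
Finding them requires no calls. Substituting a feasible point shows that $\mu_0>0$. Then
$$\lambda_l=\frac1{\mu_0}\sum_{j:\ l(j)=l}\mu_j$$
satisfies $\varphi(\lambda)\ge v_-$. □

## 4. Optimality of the method for inexact oracles

Let $Q$ be the unit ball of $\mathbb R^n$, where $n\ge d$, and let $f(x)=-\langle e_1,x\rangle$. Let every $A_l$ select the first $d$ coordinates. Consider the feasible problems (1) with $1$-Lipschitz constraints. One can take $U=2$ for this class.

**Theorem 3.** *Let $40\ln(2md)/d\le\delta\le\varepsilon\le10^{-4}$. Suppose that, for every problem of this class and every $\delta$-oracle, a randomized method finds with probability at least $2/3$ a point with $f-f_*\le\varepsilon$ and all constraint values at most $\varepsilon$. Then in the worst case it makes at least $m\varepsilon^{-2/3}/64$ calls.*

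**Proof.** We work in the first $d$ coordinates. Let $N$ be the largest multiple of $4$ with $2\varepsilon N^{3/2}\le1$. Then $80\le N\le d/2$ and $N\ge\varepsilon^{-2/3}/2$. Put $\beta=\sqrt\delta$.

*The problem.* Complete $v_1=e_1$ to a uniformly random orthonormal system $v_1,\dots,v_N$. Independently, draw independent uniform indices $l_1,\dots,l_{N-1}\in\{1,\dots,m\}$. Define
$$z_j=2\varepsilon\sum_{i\le j}(N-i)v_i,\qquad C_j=\operatorname{conv}\{z_1,\dots,z_j\},\qquad s_i(u)=\tfrac12\langle v_i-v_{i+1},u\rangle,$$
$$g_l(u)=\max\Big\{\beta\operatorname{dist}(u,C_N),\ \max_{i:\ l_i=l}s_i(u)\Big\}-\varepsilon .$$
These functions are convex and $1$-Lipschitz. The point $z_N$ lies in the unit ball and is feasible, so $f_*\le-2\varepsilon(N-1)$.

*The oracle.* It keeps a level $j$, initially $1$. On a call $(l,u)$, let $u_0$ be the projection of $u$ onto $C_j$. Let $e$ be the unit vector along $u-u_0$, or zero if $u=u_0$. Among the functions
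$$z\mapsto\beta\langle e,z-u_0\rangle-\delta-\varepsilon,\qquad s_i-\varepsilon\quad(i\le j,\ l_i=l),\tag{14}$$
the oracle returns the first one that is largest at $u$. If $l=l_j$, the level then increases by one.

Let $u^\perp$ be the component of $u$ orthogonal to $v_1,\dots,v_j$. Call $u$ *typical* if
$$|\langle v_i,u\rangle|\le\beta\|u^\perp\|\quad\text{and}\quad|\langle z_i-z_j,u\rangle|\le\beta\|u^\perp\|\qquad\text{for all }i>j.$$
We check that the answer satisfies (2) at a typical point. Note that $\|u^\perp\|\le\|u-u_0\|$. The projection property gives $\langle e,z_i-u_0\rangle\le0$ for $i\le j$. Typicality then gives $\langle e,z_i-u_0\rangle\le\beta$ for $i>j$. Hence
$$\operatorname{dist}(z,C_N)\ge\langle e,z-u_0\rangle-\beta\qquad\text{for all }z,$$
so all the functions (14) are minorants. Moreover, $\beta\operatorname{dist}(u,C_N)$ and all $s_i(u)$ with $i>j$ are at most $\beta\|u-u_0\|$. The error at $u$ is therefore at most $\delta$.

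From the first atypical call on, or once the level exceeds $N/4$, the oracle answers exactly. It is thus a legitimate $\delta$-oracle.

*The progress of a method.* Suppose that a method makes fewer than $mN/32$ calls. Consider the idealized run in which rule (14) is used whether or not the calls are typical, stopped when the level exceeds $N/4$.

At level $j$, the history depends on the vectors $v_i$ only through $v_1,\dots,v_j$. Given these, each of $v_i$ and $z_i-z_j$, for $i>j$, is uniform on a sphere of radius at most one in dimension at least $d/2$. Each typicality inequality therefore fails with probability at most $2e^{-\beta^2d/4}\le2(2md)^{-10}$. By a union bound, with probability at least $0.9$ no call or output in this run is atypical.

When level $j$ is reached, $l_j$ is uniform and independent of the history. Calls to other constraints reveal nothing about $l_j$ except that they missed it. So, conditionally on the past, leaving the level takes at least $m/2$ calls with probability at least $1/2$. By Hoeffding's inequality, with probability at least $1-e^{-N/32}\ge0.9$, at least $N/16$ of the first $N/4$ levels would take that long. In this case the final level is $j\le N/4$.

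With probability at least $0.8$, both events occur, and the real and idealized runs coincide. Suppose then that the output $u$ has $g_l(u)\le\varepsilon$ for all $l$. The first minorant in (14) gives $\beta\|u^\perp\|\le2\varepsilon+\delta$, so $\langle v_{j+1},u\rangle\le3\varepsilon$. Also $\langle v_i-v_{i+1},u\rangle\le4\varepsilon$ for every $i$. Summing over $i\le j$,
$$\langle v_1,u\rangle\le(N+3)\varepsilon,\qquad f(u)-f_*\ge(N-5)\varepsilon>\varepsilon .$$
The method thus fails with probability at least $0.8$ on average, and hence on some fixed problem. □

Take $\delta=40\ln(2md)/d$ and $\varepsilon=4\delta$. Theorem 3 gives
$$\Omega\Big(m\big(d/\ln(2md)\big)^{2/3}\Big)$$
calls. Multiplying the functions and the oracle's answers by a small constant extends this bound to every smaller $\varepsilon$, still with $\delta=\varepsilon/4$ and $U=2$.

If $d$ is too small for the theorem to apply, then $d=O(\ln(2m))$. In that case the trivial bound $\Omega(m)$, obtained by hiding a single active constraint, already matches up to logarithms.

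Thus, for $m\ge n$, $\varepsilon/U\le1/d$ with $\varepsilon/U$ also below a small absolute constant, and $\delta=\varepsilon/4$, the randomized oracle complexity of (1) is $md^{2/3}$ up to powers of $\ln(mnU/\varepsilon)$.

## 5. Concluding remarks

Remarks 1 and 2 relate these results to earlier work.

**Remark 1.** The closest result is [3]. It minimizes a sum of convex functions of $d_l$ variables each with $\tilde O(\sum_ld_l)$ exact calls, and it covers constraints through a penalty. That bound also underlies the communication bounds for decomposable problems in [4]. For $d_l=d$, Theorem 2 improves on it once $md\gg n\sqrt d$, that is, once a variable occurs on average in many more than $\sqrt d$ constraints. On the other hand, the method of [3] runs in polynomial time and has only one logarithmic factor.

For Lipschitz functions on the unit ball, ball acceleration minimizes a maximum of $m$ functions with $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-2})$ calls [5, 6]. This bound is independent of the dimension, but polynomial in $1/\varepsilon$.

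**Remark 2.** Several ingredients come from elsewhere.

- Switching between corrections for violated constraints and steps that enter the final average follows [1, 2].
- Sampling violated constraints more often is Clarkson's idea [7].
- Checking a block only after it has moved is familiar from [3, 8], and keeping both inner and outer approximations is central to [3].
- The determinant maximization in $\Psi$ is a form of Lewis's lemma [9].
- The Gaussian shift in Lemma 2 is the stability argument behind perturbed-leader algorithms [10] and the use of the Steiner point in [11].
- The dyadic step in Lemma 3 is the Rademacher–Menshov argument.
- Recovering multipliers from stored cuts follows [12].
- The hidden chain in Theorem 3 is adapted from [5], and the distance term plays the role of the wall function of [13].

What is new here is a single potential that controls the rounding and the motion of all $m$ projections, together with the checking rule built on it. In the lower bound, the new element is the use of oracle errors to hide a chain of length nearly $d^{2/3}$ in dimension $d$.

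**Remark 3.** The results have three limitations. First, computing the center involves maximizing a convex function over $P$. We claim no polynomial running time, and we have not optimized the logarithmic factors. Second, Theorem 3 uses errors that depend on earlier calls. It does not determine the optimal exponent for exact oracles, or for errors fixed in advance. Third, we do not know whether the term $n\sqrt d$ is necessary. It dominates only when $m<nd^{-1/6}$.

The following two examples use exact oracles.

**Example 1.** Consider the finite sum
$$\sum_{l=1}^mf_l(A_lx)\to\min_{x\in Q},$$
where the $f_l$ are convex, $d_l\le d$, and $|f_l(A_lx)|\le U$ on $Q$. Introduce $t\in[-U,U]^m$ and minimize $\sum t_l$ subject to $f_l(A_lx)-t_l\le0$. This problem has $n+m$ variables, and each constraint depends on at most $d+1$ linear forms. Theorem 2 with accuracy $\varepsilon/(m+1)$ gives an $\varepsilon$-minimizer after
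$$\tilde O(md^{2/3}+n\sqrt d)$$
subgradient calls. In the dense case $d=n$, the bound is $\tilde O(mn^{2/3}+n^{3/2})$, compared with $\tilde O(mn)$ for cutting planes. ∎

**Example 2.** Let $F=\sum_{l=1}^mF_l$ be a set function on $n$ elements, where each $F_l$ is submodular, bounded in absolute value by $U$, and depends on at most $d$ elements. A value and a subgradient of the Lovász extension of $F_l$ cost $d+1$ evaluations. Threshold rounding of the final point costs $O(md)$ more [14]. Example 1 therefore gives an $\varepsilon$-minimizer of $F$ after
$$\tilde O(md^{5/3}+nd^{3/2})$$
evaluations of the terms, compared with $\tilde O(md^2)$ in [3]. ∎
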